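# ISO Learning with Tuned Resonators Can Approximate the Inverse Controller to Any Precision for Short, Smooth Disturbances

Claude

*Autonomous unpublished manuscript*

**Porr, von Ferber, and Wörgötter (2003) proposed that isotropic sequence order (ISO) learning replaces a reflex by its inverse controller. They constructed a second-order approximation and argued for convergence under an orthogonality assumption. Here we bound the error of the controller that is actually learned. We assume one weight update per trial and a smooth (Gevrey) disturbance pulse of duration $\ell$ that keeps its sign near each end. The pulse is sensed undistorted a time $T\ge 2\ell$ in advance. We construct banks of $N$ resonators, tuned to the pulse and to $T$, that work for every stable rational reflex satisfying a phase-lag condition: learning converges from all initial weights, without orthogonality, and the final error falls faster than any power of $N$. The lag condition is exactly the condition for convergence with all banks, the threshold $2\ell$ is sharp, and tuning is necessary. We also bound the error for reflexes with a short delay and for filtered sensors.**

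## 1 Introduction

ISO learning (Porr & Wörgötter, 2003) correlates the filtered inputs of a neuron with the derivative of its output. In a closed loop, its purpose is to use an early sensor signal to cancel a disturbance that would otherwise trigger a reflex. A pathway that does this perfectly is called the inverse controller.

Porr et al. (2003) treated this problem in two steps. They showed that one resonator can match the inverse controller to second order, and found numerically that two can reach fourth order. They then argued that learning corrects perturbations of a solution if the filters are orthogonal. This leaves open how accurate the result of learning is, because weights that give a good approximation need not be stationary under the rule.

Later work changed the rule, using input correlations only (Porr & Wörgötter, 2006) or a third factor (Porr & Wörgötter, 2007). Kolodziejski, Porr, and Wörgötter (2008) compared such rules, and Kulvicius et al. (2010) solved simple closed-loop cases. For a different architecture, with delay lines and spike-timing-dependent plasticity, Williams, Roberts, and Leen (2003) derived approximate cancellation and a frequency-domain stability criterion. Related positivity criteria are standard in adaptive control (Anderson et al., 1986; Miyamura & Kimura, 2002). It is also known that oscillators with freely chosen weights approximate delays (Lanthaler, Rusch, & Mishra, 2023). To our knowledge, none of this work shows that the weights selected by ISO learning can give an arbitrarily small error.

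We prove that they can, for suitably tuned banks, rational lagging reflexes, and smooth pulses that are sensed undistorted and early enough. For lead times longer than the pulse, we give a necessary and sufficient condition for this to be possible.

Section 2 recalls the algorithm. In section 3 we describe the reflex, derive a condition that accurate stationary states must obey, construct the resonators, and prove convergence. We then turn to delays and sensor filters. The longer estimates are in the appendix.

## 2 The Learning Algorithm in Brief

Signals are real functions on $\mathbb R$, capitals denote their Laplace transforms, and $\langle y,z\rangle=\int yz\,dt$. The neuron has a reflex input $x_0$, filtered by $H_0$ to give $u_0$, and a predictive input $x_1$. Its output is

$$v=\rho_0u_0+w,\qquad w=\sum_{k=1}^N\rho_ku_k=h_V*x_1,\qquad u_k=h_k*x_1. \tag{2.1}$$

The predictive filters are causal resonators,

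$$h_k(t)=\frac{e^{-\alpha_kt}\sin b_kt}{b_k}\quad(t\ge0),\qquad H_k(s)=\frac1{(s+p_k)(s+\bar p_k)}, \tag{2.2}$$

with $p_k=\alpha_k+ib_k$ and $\alpha_k,b_k>0$. A *bank* is a finite set of distinct such $p_k$.

As in Porr et al. (2003), $\rho_0$ is fixed and the learning rule is used in integrated form. The weights are held constant during each presentation of the disturbance and then change by

$$\Delta\rho_j=\mu\langle u_j,v'\rangle,\qquad 1\le j\le N. \tag{2.3}$$

We say that *learning converges* if, for all sufficiently small $\mu>0$, one stationary weight vector attracts all initial weights at a geometric rate.

We will often use the identity

$$\langle h_k,y\rangle=-\frac1{b_k}\operatorname{Im}\int_0^\infty y(t)e^{-p_kt}\,dt. \tag{2.4}$$

The letters $C,c$ denote positive constants that may change from line to line and never depend on $N$.

## 3 Analysis of the Closed Loop

**3.1 The Reflex Loop.** Let $P_0$ be the transfer function of the environment from $v$ to $x_0$. Put $L=\rho_0H_0P_0$ and $S=1/(1-L)$. Every reflex in this article is assumed *stable*: $S$ acts by convolution with a real measure on $[0,\infty)$ of total variation at most $M$, where $1\le M<\infty$. Define

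$$m(\omega)=\omega\operatorname{Im}S(i\omega). \tag{3.1}$$

This function is continuous and even, and $|m(\omega)|\le M|\omega|$.

We call the reflex *rational* if $S$ is rational, and *lagging* if $m\ge0$ and $m\not\equiv0$. Lagging is a negative-imaginary condition on $-S$ (cf. Lanzon & Petersen, 2008). For example, with positive parameters, the low-pass reflexes $L=-\eta/(s+\lambda)$ and $L=-\eta/(s^2+\lambda s+\nu)$ are stable and lagging, since they give

$$m=\frac{\eta\omega^2}{|i\omega+\lambda+\eta|^2}\qquad\text{and}\qquad m=\frac{\eta\lambda\omega^2}{|\nu+\eta-\omega^2+i\lambda\omega|^2}.$$

**3.2 Adding the Predictive Pathway.** Fix $0<\beta<1$. A function $y$ is *Gevrey* with constant $A$ if

$$\sup|y^{(j)}|\le A^{j+1}(j!)^{1/\beta}\qquad(j\ge0). \tag{3.2}$$

A *pulse of duration* $\ell$ is a nonzero Gevrey function $d$ such that $[0,\ell]$ is the smallest interval containing its support and $d$ does not change sign near either endpoint. An example, with $\beta=1/2$, is $\exp(-1/(t(\ell-t)))$ on $(0,\ell)$.

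The disturbance is a pulse $d$. It enters the reflex loop as $g(t)=d(t-T)$ and reaches the predictive sensor as $X_1=P_1D$. Here $P_1\ne0$ is a real, proper, stable rational function. Like Porr et al. (2003), we exclude feedback from $v$ to $x_1$.

The *residual* is $e=w+g$. From $X_0=P_0(V+G)$ and equation 2.1 we obtain

$$v=Se-g,\qquad X_0=P_0SE. \tag{3.3}$$

The inverse controller $H_V=-e^{-sT}/P_1$ corresponds to $e=0$. We measure the residual in the norm $\|y\|_*=\int(|y|+|y'|)\,dt$, which also bounds $\sup|y|$.

Write $B(y,z)=-\langle y,(Sz)'\rangle$. The learning rule becomes

$$\Delta\rho_j=-\mu\,[B(u_j,e)+\langle u_j,g'\rangle], \tag{3.4}$$

and Plancherel's theorem and stability give

$$B(y,y)=\frac1{2\pi}\int m(\omega)|Y(i\omega)|^2d\omega,\qquad |B(y,z)|\le M\|y\|_*\|z\|_*. \tag{3.5}$$

*3.2.1 The Condition for Arbitrary Precision.* Let $a(t)=\int d(y)d(y+t)\,dy$ be the autocorrelation of the pulse, and put

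$$f(t)=\langle d(\cdot-t),g'\rangle=a'(t-T),\qquad F(s)=se^{-sT}D(s)D(-s). \tag{3.6}$$

With $f^{*n}$ the $n$-fold convolution of $f$, the relevant condition is

$$f^{*n}(T)=0\quad\text{for all }n\ge2. \tag{3.7}$$

**Theorem 1.** *Let $P_1=1$, let $d$ be a pulse of duration $\ell$, and let $T>\ell$. Put $\theta=\beta/(4+2\beta)$.*

*(a) If condition 3.7 holds, there are banks $\mathcal P_N$ of $N\ge2$ resonators, depending only on $d$ and $T$, with the following property. For every rational lagging reflex, learning converges, and its limit satisfies*

$$\|e\|_*\le C\exp(-cN^\theta), \tag{3.8}$$

*where $C,c$ depend on $d$, $T$, and the reflex.*

*(b) If condition 3.7 fails, then for every reflex there is an $\varepsilon_0>0$ such that $\|e\|_*\ge\varepsilon_0$ at every stationary state of every bank.*

*(c) Condition 3.7 holds for all $T\ge2\ell$. For every pulse, it fails at some $T<2\ell$ arbitrarily close to $2\ell$.*

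In case (a), the learned transfer function approaches the inverse controller at every $s$ with $\operatorname{Re}s\ge0$ and $D(s)\ne0$, because $|H_V(s)+e^{-sT}|\le\|e\|_*/|D(s)|$. The output also reproduces the whole shape of the pulse, because $\|v+g\|_*\le M\|e\|_*$.

We prove parts (b) and (c) here, and part (a) in the next two sections.

*Proof of (b).* We first derive an identity valid for any $P_1$. At a stationary state, put

$$\varphi(t)=\langle x_1(\cdot-t),v'\rangle,\qquad \varphi_+=\varphi\,1_{t>0},\qquad \varphi_-=\varphi_+-\varphi .$$

Stationarity says that $\langle h_k,\varphi\rangle=0$ for all $k$. By equation 2.4, the transform of $\varphi_+$ is real at every $p_k$. Its powers are then real there too, so $\langle h_V,\varphi_+^{*n}\rangle=0$. Also $\langle h_V,\varphi_-^{*n}\rangle=0$, since $\varphi_-$ is supported in $t\le0$. Now

$$\varphi_+^{*n}-\varphi_-^{*n}=\varphi*K_n,\qquad K_n=\sum_{j=0}^{n-1}\varphi_+^{*j}*\varphi_-^{*(n-1-j)}.$$

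Since $\langle h_V,\varphi*K_n\rangle=\langle h_V*x_1,v'*K_n\rangle$, we conclude that

$$\langle w,\,v'*K_n\rangle=0\qquad(n\ge2). \tag{3.9}$$

The bank no longer appears in this identity. Its left side is a continuous function of $(w,v)$ in the norm $\|\cdot\|_*$, because $\varphi_\pm$ and $K_n$ depend continuously on $v$ in $L^1$.

If stationary states with $\|e\|_*\to0$ exist, then $(w,v)\to(-g,-g)$ by equation 3.3, so equation 3.9 holds at $(-g,-g)$. For $P_1=1$ and $T>\ell$, we have $\varphi_+=-f$ and $\varphi_-=0$ at that point. The left side is then $\pm\langle g,g'*f^{*(n-1)}\rangle=\pm f^{*n}(T)$, and condition 3.7 follows. ∎

*Proof of (c).* The function $f^{*n}$ vanishes for $t\le n(T-\ell)$. This includes $t=T$ when $T\ge2\ell$ and $n\ge2$. On the other hand, $f^{*2}(T)=(a'*a')(-T)$. By Titchmarsh's theorem, the left endpoints of compact supports add under convolution. Hence the support of $a'*a'$ begins exactly at $-2\ell$. ∎

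*3.2.2 Construction of the Resonators.* By equation 3.4, a zero residual can be stationary only if every $\langle u_k,g'\rangle$ vanishes. For $P_1=1$,

$$\langle u_k,g'\rangle=\langle h_k,f\rangle=-\operatorname{Im}F(p_k)/b_k. \tag{3.10}$$

We therefore place all $p_k$ on a curve on which $F$ is real. The difficulty is to show that resonators restricted in this way can still approximate $g$.

For later use, we give the construction for any real, integrable Gevrey function $f$ that vanishes for $t\le\kappa$, where $\kappa>0$, and satisfies

$$F(\sigma+z)/F(\sigma)\to e^{-\kappa z}\quad\text{as }\sigma\to+\infty,\text{ locally uniformly in }z\in\mathbb C. \tag{3.11}$$

This includes the requirement that $F(\sigma)\ne0$ for large $\sigma$.

The function in equation 3.6 qualifies, with $\kappa=T-\ell$. Indeed, $d$ has one sign near $0$ and does not vanish identically on any $[0,\epsilon]$. The measures $d(t)e^{-\sigma t}dt/D(\sigma)$ therefore concentrate at $0$, with total variation tending to one, and $D(\sigma+z)/D(\sigma)\to1$. At the other endpoint, the same argument gives $D(-\sigma-z)/D(-\sigma)\to e^{\ell z}$.

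Changing the sign of $f$ if necessary, assume $F(\sigma)>0$ for large $\sigma$. By equation 3.11, there is a $\sigma_0\ge2$ such that on the half-strip

$$\operatorname{Re}p>\sigma_0,\qquad|\operatorname{Im}p|<16/\kappa,$$

the function $\zeta=-\log F$ is analytic, is real on the real axis, and satisfies $|\zeta'-\kappa|\le\kappa/2$. The half-strip is convex, so $|\zeta(p)-\zeta(\tilde p)|\ge\kappa|p-\tilde p|/2$.

Put $\xi_0=\zeta(\sigma_0+16/\kappa)$. It follows that $\zeta$ is injective and that $\zeta^{-1}$ is analytic at all points at distance less than $8$ from $[\xi_0,\infty)$. Define $\mathcal P_N$ by

$$p_k=\zeta^{-1}\!\left(\xi_0+\frac{k}{\sqrt N}+i\pi\right),\qquad 1\le k\le N. \tag{3.12}$$

These points are distinct and satisfy

$$F(p_k)\in\mathbb R,\qquad b_k>0,\qquad\alpha_k\ge2,\qquad|p_k|\le C\sqrt N. \tag{3.13}$$

The next lemma says that a smooth function orthogonal to this bank is locally almost a combination of convolution powers of $f$.

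**Lemma 1.** *Let $f$ be as above. Fix $A>0$, integers $J\ge1$ and $\nu\ge0$, and a compact interval $I\subset(0,(J+1)\kappa)$. Suppose $\varphi$ is real, Gevrey with constant $A$, and orthogonal to all $h_k$ of $\mathcal P_N$. Then there are numbers $c_1,\dots,c_J$ with*

$$\Big\|\varphi-\sum_{j=1}^Jc_jf^{*j}\Big\|_{C^\nu(I)}\le C\exp(-cN^\theta),$$

*where $C,c$ do not depend on $\varphi$.*

The proof is in section A.1.

Now assume $P_1=1$, $T>\ell$, and condition 3.7. Let $\mathcal U_N$ be the real span of the $u_k$. By the Hahn–Banach theorem, the distance from $g$ to $\mathcal U_N$ in $\|\cdot\|_*$ equals $\Lambda(g)$ for some real functional $\Lambda$ of norm at most one that vanishes on $\mathcal U_N$.

Put $\varphi(t)=\Lambda(d(\cdot-t))$. Since $|\varphi^{(j)}|\le\|d^{(j)}\|_*$, this function is Gevrey with a constant depending only on $d$. Moreover, $\langle h_k,\varphi\rangle=\Lambda(u_k)=0$ and $\varphi(T)=\Lambda(g)$. Apply lemma 1 with $(J+1)\kappa>T$. Every $f^{*j}$ vanishes at $T$, by $f(T)=a'(0)=0$ and condition 3.7. Hence some $w_0\in\mathcal U_N$ satisfies

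$$\|w_0+g\|_*\le C\exp(-cN^\theta). \tag{3.14}$$

*3.2.3 Convergence and Accuracy.* We first remove the orthogonality assumption.

**Proposition 1.** *For any pulse and any $P_1$, learning converges for every bank if and only if the reflex is lagging.*

*Proof.* Equation 3.4 is an affine iteration with linear part $\mathbf I-\mu\mathbf B$, where $\mathbf B_{jk}=B(u_j,u_k)$. The $u_k$ are linearly independent. If $B(w,w)>0$ for all nonzero $w$ in their span, then the symmetric part of $\mathbf B$ has a smallest eigenvalue $\lambda_0>0$. For small $\mu$,

$$\|\mathbf I-\mu\mathbf B\|^2\le1-2\mu\lambda_0+\mu^2\|\mathbf B\|^2<1, \tag{3.15}$$

so learning converges. For a lagging reflex, positivity follows from equation 3.5, since $m>0$ on some interval and $W$ has isolated zeros.

Conversely, suppose $m(b)<0$ for some $b>0$. By continuity we may assume $X_1(ib)\ne0$. Take the single resonator $p_1=\alpha+ib$. As $\alpha\to0$, the function $\alpha|H_1(i\omega)|^2$ concentrates at $\pm b$, with mass $\pi/(4b^2)$ at each point. Thus

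$$\alpha B(u_1,u_1)\to m(b)|X_1(ib)|^2/(4b^2)<0.$$

For small $\alpha$, the stationary weight is therefore repelling for every $\mu>0$. Finally, if $m\equiv0$, then $B(u_1,u_1)=0$ and no weight is attracting. ∎

To control the limit of learning, we need a quantitative form of this positivity. Fix a bounded rational function $m_0\ge0$ on $\mathbb R$, not identically zero, and write $[w]^2=\frac1{2\pi}\int m_0|W(i\omega)|^2d\omega$.

**Lemma 2.** *Let $P_1=1$ and $N\ge2$. Every $w=h_V*d\in\mathcal U_N$ satisfies*

$$\sup_\omega|H_V(i\omega)|\le N^{CN}[w],\qquad\|w\|_*\le N^C[w].$$

The proof is in section A.2. The next statement also covers reflexes that lag only up to some frequency.

**Proposition 2.** *Assume $P_1=1$, $T>\ell$, and condition 3.7. There are constants $C_0,c_0,C,c$, depending only on $d,T,m_0$, with the following property. Let $0<\gamma\le1$, $1\le\Omega\le\infty$, and $N\ge2$. Suppose that*

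$$m(\omega)\ge\gamma m_0(\omega)\ \text{ for }|\omega|\le\Omega,\qquad MN^{C_0N}e^{-c_0\Omega^\beta}\le\gamma. \tag{3.16}$$

*Then learning with $\mathcal P_N$ converges, and its limit satisfies $\|e\|_*\le C(M/\gamma)\exp(-cN^\theta)$.*

*Proof.* For $w\in\mathcal U_N$, equation 3.5 gives

$$B(w,w)\ge\gamma[w]^2-\frac1{2\pi}\int_{|\omega|>\Omega}(M|\omega|+m_0)\,|DH_V|^2\,d\omega .$$

A pulse satisfies $|D(i\omega)|\le Ce^{-c|\omega|^\beta}$ (see the appendix). By lemma 2, the subtracted term is at most $\frac12MN^{C_0N}e^{-c_0\Omega^\beta}[w]^2$ for suitable $C_0,c_0$. Condition 3.16 and lemma 2 then give

$$B(w,w)\ge\tfrac12\gamma[w]^2\ge\gamma N^{-C}\|w\|_*^2 .$$

Learning therefore converges, by equation 3.15.

Now let $w$ be the limit. By equations 3.4, 3.10, and 3.13, we have $B(u,e)=0$ for all $u\in\mathcal U_N$. We can thus use the argument of Céa (1964). With $w_0$ from equation 3.14 and $z=w-w_0$,

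$$\gamma N^{-C}\|z\|_*^2\le B(z,z)=-B(z,w_0+g)\le M\|z\|_*\|w_0+g\|_*.$$

Hence $\|e\|_*\le(1+MN^C/\gamma)\|w_0+g\|_*$. The power of $N$ is absorbed by decreasing $c$ in equation 3.14. ∎

*Proof of theorem 1(a).* A stable rational $S$ has $\operatorname{Im}S(i\omega)=O(1/\omega)$ at infinity, so $m$ is bounded and rational. Apply proposition 2 with $m_0=m$, $\gamma=1$, and $\Omega=\infty$. ∎

*3.2.4 Reflex Delays, Sensor Filters, and Mistuning.* The unity feedback loop of Porr et al. (2003) has $L=\rho_0e^{-s\tau}$ with $-1<\rho_0<0$. For this loop,

$$m(\omega)=\frac{|\rho_0|\,\omega\sin\omega\tau}{|1-\rho_0e^{-i\omega\tau}|^2},$$

which changes sign. By the proof of proposition 1, a single weakly damped resonator with $\sin b\tau<0$ and $X_1(ib)\ne0$ is unstable, however short the pulse. The same computation applies to $D=1$. Orthogonality is vacuous for one resonator, so the convergence claim in their section A.3 needs a restriction on the filters. Tuned banks do converge when the loop delay is short.

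**Theorem 2.** *Assume $P_1=1$, $T>\ell$, and condition 3.7. Let $S$ be stable and analytic at $0$, with $S'(0)>0$, and consider the reflex $S(\tau s)$. For all sufficiently small $\tau>0$, learning with $\mathcal P_N$, $N=\lfloor\tau^{-\beta/2}\rfloor$, converges, and*

$$\|e\|_*\le C\exp(-c\,\tau^{-\beta\theta/2}),$$

*with $C,c$ independent of $\tau$. This applies to unity feedback with any fixed $\rho_0\in(-1,0)$.*

*Proof.* Rescaling time does not change $M$. We have $\omega\operatorname{Im}S(i\tau\omega)\ge c\tau\omega^2$ for $|\omega|\le c/\tau$. Apply proposition 2 with $m_0=\omega^2/(1+\omega^2)$, $\gamma=c\tau$, and $\Omega=c/\tau$. Condition 3.16 holds for small $\tau$ because $N\log N+\log(1/\tau)=o(\tau^{-\beta})$. The factor $1/\gamma$ is absorbed by the exponential. For unity feedback, $S'(0)=-\rho_0/(1-\rho_0)^2>0$. ∎

A sensor filter can make arbitrary precision impossible. In a frequency-weighted norm, however, the unavoidable error is at most exponentially small in the lead time.

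**Theorem 3.** *Let $d$ be a pulse.*

*(a) Suppose $P_1=1/(s+\lambda)$ with $\lambda>0$, $d\ge0$, and $T\ge2\ell$. For each reflex, $\|e\|_*$ is bounded away from zero over all stationary states of all banks.*

*(b) Suppose all zeros of $P_1$ lie in $\operatorname{Re}s<0$, and $m\ge\gamma\omega^2(1+\omega^2)^{-q}$ on $\mathbb R$ for some $\gamma>0$ and integer $q\ge1$. For every sufficiently large $T$, there is a bank for which learning converges and*

$$\int m(\omega)|E(i\omega)|^2d\omega\le Ce^{-cT},$$

*with $C,c$ independent of $T$.*

The proof is in section A.3. Both low-pass reflexes of section 3.1 meet the condition on $m$ in (b).

Finally, tuning cannot be avoided. Let $P_1=1$. At a stationary state, equations 3.4, 3.5, and 3.10 give

$$\|e\|_*\ge\frac{|\operatorname{Im}F(p_k)|}{Mb_k\|u_k\|_*}.$$

One resonator with $F(p_k)\notin\mathbb R$ thus imposes an error that no further resonators can remove.

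The dependence on $T$ is necessary as well. Suppose one bank has stationary states $(w_1,v_1)$ and $(w_2,v_2)$ for lead times $T_1$ and $T_2$, both with $\|e\|_*\le\varepsilon\le1$. Since $w_1$ lies in the span of the $u_k$, we have $\langle w_1,v_2'\rangle=0$. Therefore $|a'(T_1-T_2)|=|\langle g_1,g_2'\rangle|\le C\varepsilon$, with $C$ depending only on $d$ and $M$.

## 4 Discussion

Under the hypotheses of theorem 1(a), the unmodified ISO rule converges globally to a controller of any prescribed accuracy. The approximation and the stationary state are the same object, and the same banks serve all rational lagging reflexes.

The term $\langle u_j,g'\rangle$ in equation 3.4 explains the need for tuning. Even when the reflex is silent, the neuron's output still correlates with its inputs. Input correlation learning (Porr & Wörgötter, 2006) removes this effect by changing the rule. We have shown that it can also be removed by choosing the resonators, and theorem 1 says exactly when the resonators that remain are sufficient.

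The results have limits. The banks require knowledge of the pulse and the lead time, and δ-pulses are not covered. The admissible learning rate depends on $N$, and we give no bound on the number of trials.

Two questions remain open. Is arbitrary precision possible for a fixed positive loop delay? What changes when the output feeds back to the predictive sensor?

## Appendix

We use three standard facts about Gevrey functions (see Hörmander, 1990, chap. 1, for the first):

- Gevrey cutoff functions exist for $\beta<1$.
- Products obey bounds of the form 3.2, by Leibniz's rule.
- A Gevrey function with compact support has a Fourier transform bounded by $Ce^{-c|\omega|^\beta}$, by repeated integration by parts. The constants depend only on $A$, $\beta$, and the length of the support.

**A.1 Proof of Lemma 1.** The idea is that two analytic functions that are real on the same curves are functionally related. Stephenson (1986) developed this principle. We need a quantitative version for finitely many points and prove it directly.

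*Step 1: A small jump.* Let $\Phi(p)=\int_0^\infty\varphi(t)e^{-pt}dt$. It is bounded by $A$ for $\operatorname{Re}p\ge2$, and it is real at each $p_k$ by equation 2.4. Put

$$\Psi=\Phi\circ\zeta^{-1},\qquad\Theta(\xi)=\Psi(\xi+i\pi)-\Psi(\xi-i\pi).$$

Since $3+\pi<8$, the function $\Theta$ is analytic and bounded by $2A$ within distance $3$ of $[\xi_0,\infty)$. At $\xi_0+k/\sqrt N$ it equals $\Phi(p_k)-\Phi(\bar p_k)=0$.

Each $\xi\in[\xi_0,\xi_0+\sqrt N]$ has at least $\lfloor\sqrt N\rfloor$ of these zeros within distance $1$. Jensen's inequality on the disc of radius $3$ about $\xi$ gives $|\Theta(\xi)|\le2A\,3^{-\lfloor\sqrt N\rfloor}$. Using the bound $2A$ for larger $\xi$, we obtain

$$\int_{\xi_0}^\infty|\Theta(\xi)|e^{-\xi}d\xi\le Ce^{-\sqrt N}. \tag{A.1}$$

*Step 2: $\Phi$ is almost a function of $F$.* Put $r=e^{-\xi_0}$. Define $\psi(z)=\Psi(-\log z)$ on the disc $|z|\le r$ slit along the negative axis. This function is bounded by $A$, and its two boundary values at $-e^{-\xi}$ differ by $\pm\Theta(\xi)$. Let

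$$\Gamma(z)=\frac1{2\pi i}\oint_{|y|=r}\frac{\psi(y)}{y-z}\,dy .$$

Then $\Gamma$ is analytic for $|z|<r$ and bounded by $2A$ for $|z|\le r/2$. By Cauchy's formula on the slit disc, $\psi-\Gamma$ is the Cauchy integral of the jump along the slit. The origin contributes nothing because $\psi$ is bounded. Equation A.1 therefore gives

$$|\psi(z)-\Gamma(z)|\le Ce^{-\sqrt N}/\operatorname{Re}z\qquad(|z|<r,\ \operatorname{Re}z>0). \tag{A.2}$$

Fix $\sigma>\sigma_0+1$ so large that $|F|\le r/2$ for $\operatorname{Re}p>\sigma-1$. This is possible because $|F(p)|\le\|f\|_1e^{-\kappa\operatorname{Re}p}$. On this half-plane, $\Delta=\Phi-\Gamma\circ F$ is analytic and bounded by $3A$.

On a fixed small disc about $\sigma$, we have $\Phi=\psi\circ F$ and $\operatorname{Re}F\ge c$. Thus $|\Delta|\le Ce^{-\sqrt N}$ there, by equation A.2. Apply Hadamard's three-circles theorem in the variable $y=(p-\sigma)/(p-\sigma+2)$, which maps the half-plane onto the unit disc. At $p=\sigma+i\omega$ we have $\log(1/|y|)\ge2/(4+\omega^2)$, so

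$$|\Delta(\sigma+i\omega)|\le C\exp\!\Big(-\frac{c\sqrt N}{1+\omega^2}\Big). \tag{A.3}$$

*Step 3: Return to the time domain.* Write

$$\Gamma(z)=\sum_{j=0}^Jc_jz^j+z^{J+1}\Gamma_1(z).$$

Here $|c_j|\le Ar^{-j}$, and $\Gamma_1$ is bounded for $|z|\le r/2$. Choose a Gevrey cutoff $\chi$, supported in $(0,(J+1)\kappa)$ and equal to one near $I$. Let $\Xi$ be the Fourier transform of

$$\chi(t)\,e^{-\sigma t}\Big(\varphi(t)-\sum_{j=1}^Jc_jf^{*j}(t)\Big).$$

This function has fixed compact support and is Gevrey with a constant independent of $N$ and $\varphi$. Hence

$$|\Xi(\omega)|\le Ce^{-c|\omega|^\beta}. \tag{A.4}$$

We also have

$$\Xi(\omega)=\frac1{2\pi}\int\hat\chi(\omega-y)\,\Delta(\sigma+iy)\,dy. \tag{A.5}$$

To check this, split

$$\Delta=\Big(\Phi-\sum_{j=1}^Jc_jF^j\Big)-c_0-F^{J+1}\Gamma_1(F).$$

The first part gives $\Xi$ by the convolution theorem. The constant gives a multiple of $\chi(0)=0$. The last part is $e^{-(J+1)\kappa p}$ times a function in the Hardy space $H^2$ of the half-plane. By the Paley–Wiener theorem, it is the transform of a function vanishing for $t<(J+1)\kappa$, whose product with $\chi$ is zero.

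Let $R=N^{1/(4+2\beta)}$, so that $\sqrt N/R^2=R^\beta=N^\theta$. For $|\omega|\le R$, split the integral A.5 at $|y|=2R$. Equation A.3 and the decay of $\hat\chi$ give $|\Xi(\omega)|\le Ce^{-cN^\theta}$. For $|\omega|>R$, use equation A.4. Together these yield

$$\int(1+|\omega|)^\nu|\Xi(\omega)|\,d\omega\le Ce^{-cN^\theta},$$

and Fourier inversion proves the lemma. ∎

**A.2 Proof of Lemma 2.** We use two classical inequalities for a polynomial $\Pi$ of degree at most $\nu$. Expansion in Legendre polynomials on an interval $I$ gives

$$\sup_I|\Pi|^2\le\frac{(\nu+1)^2}{|I|}\int_I|\Pi|^2. \tag{A.6}$$

Bernstein's inequality gives $|\Pi(z)|\le(1+2|z|)^\nu\sup_{[-1,1]}|\Pi|$ for all complex $z$.

Write $H_V=Y/Q$, where $Q(s)=\prod_k(s+p_k)(s+\bar p_k)$ and $\deg Y\le2N-2$. Fix a compact interval of frequencies on which $m_0|D|^2\ge c$. There $|Q(i\omega)|\le N^{CN}$, by equation 3.13. The two polynomial inequalities yield

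$$|Y(s)|\le N^{CN}(1+|s|)^{2N-2}[w]\qquad(s\in\mathbb C).$$

For $\operatorname{Re}s\ge-1$ we have $|s+p_k|\ge1$. Hence $1+|s|\le(2+|p_k|)|s+p_k|$, and likewise for $\bar p_k$. It follows that

$$|H_V(s)|\le N^{CN}(1+|s|)^{-2}[w]\qquad(\operatorname{Re}s\ge-1).$$

This proves the first claim. Inverting along $\operatorname{Re}s=-1$ and convolving with $d$ and $d'$ also gives

$$|w(t)|+|w'(t)|\le N^{CN}e^{-t}[w]. \tag{A.7}$$

Next we show that

$$\int(1+\omega^2)|W(i\omega)|^2d\omega\le N^C[w]^2. \tag{A.8}$$

By the first claim and the decay of $D$, the range $|\omega|\ge N^{2/\beta}$ contributes at most $N^{CN}e^{-cN^2}[w]^2\le C[w]^2$.

Now let $\omega_0$ be one of the finitely many real zeros of $m_0$, and let $I_0$ be the interval of length $c/N$ centered at $\omega_0$. On $I_0$, each of the $2N$ factors of $|Q(i\omega)|$ varies by a factor $1+O(1/N)$. Also, $|D(i\omega)|$ is comparable to $|\omega-\omega_0|^j$ for a fixed $j\ge0$. Thus $|W|$ is comparable on $I_0$, uniformly in $N$, to the modulus of a polynomial of degree at most $CN$.

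By equation A.6, the central subinterval $I_1$ of relative length $c/N^2$ carries at most half of that polynomial's squared integral over $I_0$. Therefore

$$\int_{I_0}|W|^2\le C\int_{I_0\setminus I_1}|W|^2 .$$

It remains only to estimate the integral over frequencies of size at most $CN^{2/\beta}$ that are at distance at least $cN^{-3}$ from the zeros of $m_0$. Since $m_0$ is rational, $1+\omega^2\le N^Cm_0(\omega)$ at these frequencies. This proves equation A.8.

Finally, split the integral defining $\|w\|_*$ at $t=N^2$. Use the Cauchy–Schwarz inequality and equation A.8 on $[0,N^2]$, and equation A.7 beyond. ∎

**A.3 Proof of Theorem 3.** *Part (a).* By the proof of theorem 1(b), it suffices to show that the left side of equation 3.9, with $n=2$, is nonzero at $(-g,-g)$. By homogeneity we may evaluate it at $(g,g)$.

For $y\ge\ell$ we have $x_1(y)=D(-\lambda)e^{-\lambda y}$. Since $T\ge2\ell$, it follows that for $|t|\le\ell$,

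$$\varphi(t)=A_1e^{\lambda t},\qquad A_1=\lambda D(\lambda)D(-\lambda)e^{-\lambda T}>0 .$$

Also $K_2(t)=\operatorname{sgn}(t)\varphi(t)$ and $\langle g,g'(\cdot-t)\rangle=-a'(t)$. As $a\ge0$,

$$\langle g,g'*K_2\rangle=-2A_1\int_0^\ell\cosh(\lambda t)a'(t)\,dt=2A_1\Big(a(0)+\lambda\int_0^\ell\sinh(\lambda t)a(t)\,dt\Big)>0 .$$

*Part (b).* We replace $g$ by a nearby target to which lemma 1 applies. Write $\|y\|_{(q)}^2=\frac1{2\pi}\int(1+\omega^2)^q|Y(i\omega)|^2d\omega$, and let $T>8\ell$.

The impulse response of $1/P_1$ is a finite combination of $\delta$ and its derivatives, plus an exponentially decaying function. Truncate that function at $T/4$, delay the whole response by $T$, and call the resulting transform $Z$. Put

$$\tilde H(s)=Z(s)+e^{-3sT/4}\,\Pi(s),$$

where $\Pi$ is the real Hermite interpolation polynomial that makes $\tilde H$ vanish, with multiplicities, at the poles of $P_1(-s)$. These poles lie in $\operatorname{Re}s>0$, and $e^{3sT/4}Z(s)=O(e^{-cT})$ on fixed neighborhoods of them. The coefficients of $\Pi$ are therefore $O(e^{-cT})$.

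The distribution $\tilde h$ is supported in $[3T/4,5T/4]$, and $\tilde g=x_1*\tilde h$ satisfies

$$\|g-\tilde g\|_{(q)}\le Ce^{-cT}. \tag{A.9}$$

Now take $f(t)=\langle x_1(\cdot-t),\tilde g'\rangle$. This function is real, integrable, and Gevrey. On the imaginary axis its transform is

$$F(s)=sD(s)D(-s)P_1(s)P_1(-s)\tilde H(s),$$

which is analytic for $\operatorname{Re}s\ge0$.

Let $T_0=3T/4$ if $\Pi\ne0$, and $T_0=T$ otherwise. Put $\kappa=T_0-\ell$. Then $e^{\kappa s}F(s)$ decays faster than any power of $|s|$ in the closed right half-plane. By the Paley–Wiener theorem, $f$ vanishes for $t\le\kappa$. In horizontal half-strips, $e^{sT_0}\tilde H(s)$ is a nonzero rational function plus an exponentially decaying term. Hence equation 3.11 holds, and we may form the banks $\mathcal P_N$ for this $f$.

We repeat the duality argument of section 3.2.2 in the norm $\|\cdot\|_{(q)}$, with $\varphi(t)=\Lambda(x_1(\cdot-t))$. Since $2\kappa>5T/4$, lemma 1 applies with $J=1$ on a neighborhood of the support of $\tilde h$, with $\nu$ the order of $\tilde h$. We have

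$$\Lambda(\tilde g)=\langle\tilde h,\varphi\rangle,\qquad\langle\tilde h,f\rangle=\langle\tilde g,\tilde g'\rangle=0 .$$

Thus, for fixed $T$, the distance from $\tilde g$ to $\mathcal U_N$ tends to zero as $N\to\infty$. By equation A.9, we can choose $N$ and $w_0\in\mathcal U_N$ so that $e_0=w_0+g$ satisfies $\|e_0\|_{(q)}\le Ce^{-cT}$.

Learning converges by proposition 1. Let $w$ be its limit and put $z=w-w_0$. Because $F(p_k)$ is real, $\langle z,\tilde g'\rangle=0$. Stationarity, the Cauchy–Schwarz inequality, and the lower bound on $m$ give

$$B(z,z)=\langle z,(Se_0+\tilde g-g)'\rangle\le\gamma^{-1/2}B(z,z)^{1/2}\big(M\|e_0\|_{(q)}+\|\tilde g-g\|_{(q)}\big).$$

Hence $B(z,z)\le Ce^{-cT}$. Also $B(e_0,e_0)\le M\|e_0\|_{(q)}^2$. Since $e=z+e_0$ and $m\ge0$, equation 3.5 gives the claim. ∎
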